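\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{mainresult}{Main Result}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\tO}{\widetilde O}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Two Prices Can Be Harder Than One:\\
A Smoothness Threshold for Regret in Bilateral Trade}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In repeated bilateral trade, a broker quotes one price to a seller and another
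to a buyer, and learns whether both accept. A profit-maximizing broker can
attain regret $\tO(T^{2/3})$, the same rate as a monopolist who sets one price.
With one price, that rate holds for every known Lipschitz payoff. With two
prices, the best bounds for such payoffs were $\Omega(T^{2/3})$ and
$\tO(T^{7/10})$.

We prove that the one-price rate fails for two prices. There is an increasing
Lipschitz utility of profit, arbitrarily close to the identity, for which every
learner suffers regret $\widetilde\Omega(T^{13/19})$ on some i.i.d.\ instance
with correlated valuations. This holds even if the marginal distributions are
known and both agents' decisions are observed. We also locate the exact
threshold: for $\beta\in[1,2]$, regret $\tO(T^{2/3})$ is attainable for all
payoffs of H\"older smoothness $\beta$ if and only if $\beta=2$.

The same obstruction affects profit itself when the spread must be a multiple
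of a tick $1/m$. For i.i.d.\ valuations with marginal densities at most $5$,
and for $600\le m\le T^{1/3}$, the minimax regret is
$\widetilde\Theta(\min\{m^{1/3}T^{2/3},\,m^{-1/4}T^{3/4}\})$, which peaks at
$\widetilde\Theta(T^{5/7})$. The lower bounds use a standing wave that
concentrates probability mass without changing the feedback at any price pair
whose spread is a whole number of ticks.
\end{abstract}

\section{Introduction}

Bilateral trade concerns a seller and a buyer who keep their valuations private
and exchange a good through an intermediary~\cite{MS83}. In the repeated
posted-price version, the broker offers $p$ to a new seller and asks $q$ of a
new buyer. If both agree, the broker collects the spread $q-p$. The only
feedback is whether the trade happened.

Because there are two prices, generic bandit methods give regret
$\tO(T^{3/4})$, whereas the rate for a single price is
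$\widetilde\Theta(T^{2/3})$~\cite{KL03}. The probability of trade, however, is
a bivariate cumulative distribution function (CDF). Castiglioni, Lunghi and
Marchesi showed that learning such a function on a grid costs about as much as
learning a univariate CDF~\cite{CLMa}. They then obtained regret
$\tO(T^{7/10})$ for \emph{CDF objectives}, in which a trade pays a known
Lipschitz function of the two prices~\cite{CLMb}. For profit, Br\"ustle,
Di Gregorio, Fusco and Leonardi~\cite{BDFL} reached $\tO(T^{2/3})$ against an
oblivious adversary. The same rate was obtained in~\cite{CLMc} for i.i.d.\
valuations.

These results suggest that the structure of a CDF makes the second price free.
We show that it does not. The argument of~\cite{BDFL} also uses a second fact:
the mixed differences of expected profit are dominated by a finite measure. A
second-order condition of this kind cannot be dropped.

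\subsection{Our Results}

Table~\ref{tab} summarizes the bounds. Our algorithms use only the trade bit.
Our lower bounds hold for i.i.d.\ valuations, even when the learner knows both
marginal distributions and observes the two decisions separately.

\begin{itemize}
\item For every $\beta\in[1,2)$, there is a fixed increasing utility of profit,
of H\"older smoothness $\beta$, whose minimax regret is
$\widetilde\Omega(T^{(3\beta+10)/(5\beta+14)})$ (Theorem~\ref{thm:lower}). This
exponent exceeds $2/3$. For Lipschitz utilities it equals $13/19\approx0.684$,
so $\tO(T^{2/3})$ regret is impossible for two-dimensional CDF objectives.

\item Every Lipschitz payoff of finite mixed variation admits regret
$\tO(T^{2/3})$ against an oblivious adversary (Theorem~\ref{thm:upper}). This
covers $\beta=2$, as well as all concave or convex Lipschitz utilities of
profit. Hence $\beta=2$ is the exact threshold.

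\item Suppose that the broker maximizes profit, but its spread and that of the
benchmark must be multiples of $1/m$, where $600\le m\le T^{1/3}$. For i.i.d.\
valuations with marginal densities at most $5$, the minimax regret is
$\widetilde\Theta(\min\{m^{1/3}T^{2/3},m^{-1/4}T^{3/4}\})$
(Theorem~\ref{thm:ticks}).
\end{itemize}

The last rate is not monotone in $m$. It equals $T^{2/3}$ at both ends of the
range and $T^{5/7}$ at $m=T^{1/7}$. Thus removing price pairs from both the
learner and the benchmark can make learning polynomially harder.

We do not determine the exact exponent for $\beta<2$. For Lipschitz payoffs and
i.i.d.\ valuations it now lies in $[13/19,\,7/10]$. We make no claim about
running time.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|}
\hline
Payoff class & Lower bound & Upper bound\\
\hline
Profit & $T^{2/3}$ \cite{KL03} & $T^{2/3}$ \cite{BDFL,CLMc}\\
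\hline
$2$-smooth, or finite mixed variation & $T^{2/3}$ \cite{KL03}
 & $T^{2/3}$ (Thm.~\ref{thm:upper})\\
\hline
$\beta$-smooth, $1<\beta<2$
 & $T^{\frac{3\beta+10}{5\beta+14}}$ (Thm.~\ref{thm:lower})
 & $T^{\frac{\beta+2}{2\beta+2}}$ (Thm.~\ref{thm:upper})\\
\hline
Lipschitz & $T^{13/19}$ (Thm.~\ref{thm:lower}) & $T^{7/10}$ \cite{CLMb}\\
\hline
Profit with tick $1/m$
 & \multicolumn{2}{c|}{$\min\{m^{1/3}T^{2/3},m^{-1/4}T^{3/4}\}$
   (Thm.~\ref{thm:ticks})}\\
\hline
\end{tabular}
\caption{Worst-case regret in each class for i.i.d.\ valuations, up to
logarithmic factors. The bound $T^{7/10}$ also applies to the third row. The
last row assumes marginal densities at most $5$ and $600\le m\le T^{1/3}$.}
\label{tab}
\end{table}

\subsection{Challenges}

\paragraph{A CDF has room for few bumps.}
The usual lower bound plants a bump of height $\eps$ in one of many places. To
create a bump in a CDF one must move mass of order $\eps$. Under a smooth
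baseline, this mass occupies area of order $\eps$. There is therefore room for
about $1/\eps$ disjoint bumps, just as with one price, and the resulting bound
is $T^{2/3}$.

\paragraph{Gathering mass leaves a trace.}
A smaller bump becomes possible if mass is first gathered in a thin strip. But
this changes the CDF along a long stretch of the strip, and that stretch meets
many other candidate price pairs. We must cancel the change at all of them.
Moreover, with a Lipschitz payoff, price pairs near an optimal pair are cheap to
query. The cancellation must therefore remain effective near the candidates too.

\subsection{Related work}

\paragraph{CDF objectives.}
The closest works are \cite{BDFL,CLMa,CLMb,CLMc}. The bound $\tO(T^{3/4})$
of~\cite{CLMa} holds in every fixed dimension. Bacchiocchi et al.~\cite{BCLM}
study support-dependent rates in multilateral trade. Our upper bounds adapt the
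proof of~\cite{BDFL}: the tree of representative prices and the one-round game
are theirs. That game builds on the information-based methods
of~\cite{FRSS22,XZ23}. The main new ingredient of this paper is the lower-bound
construction.

\paragraph{Costly exploration in bilateral trade.}
Lower bounds of order $T^{3/4}$ are known for gains from
trade~\cite{CCCFL24,CJLZ25}. They force the learner to pay for informative
prices, and we use the same general principle. In those problems the reward is
not observed. Here it is, so every candidate can be tested directly, and the
difficulty is to fit many more than $1/\eps$ candidates into the square.

\section{The Learning Model}

Write an action as $a=(x,y)=(p,1-q)\in[0,1]^2$, and let $z(a)=1-x-y$ be its
spread. Encode the seller's and buyer's valuations in round $t$ as
$v_t=(s_t,1-b_t)\in[0,1]^2$. Trade occurs exactly when $v_t\le a_t$
coordinatewise. The learner observes the bit $\ind{v_t\le a_t}$. Under
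\emph{two-bit feedback} it observes the two coordinate comparisons separately.

A \emph{payoff} is a known Lipschitz function $g:[0,1]^2\to[-1,1]$ with
$g(0,0)\ge0$. The last condition says that a trade at the widest spread is not
a loss. Profit is the payoff $g=z$, and a \emph{utility of profit} $u$ gives
$g=u\circ z$. A learner restricted to actions in $\cA\subseteq[0,1]^2$ has
regret
\[
 R_T=\sup_{a\in\cA}\sum_{t=1}^T
 \E\bigl[g(a)\ind{v_t\le a}-g(a_t)\ind{v_t\le a_t}\bigr].
\]
Unless stated otherwise, $\cA=[0,1]^2$. In the \emph{adversarial} setting the
sequence $(v_t)$ is fixed in advance. In the \emph{stochastic} setting the
$v_t$ are i.i.d.\ with an unknown CDF $F$, so action $a$ has mean reward
$g(a)F(a)$. The two coordinates of $v_t$ may be correlated.

\begin{definition}[Smoothness]
A function is $1$-smooth if it is Lipschitz. For $\beta\in(1,2]$, it is
$\beta$-smooth if its gradient is H\"older continuous with exponent $\beta-1$.
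\end{definition}

\begin{definition}[Mixed variation]
A \emph{grid} is a finite product $X\times Y\subseteq[0,1]^2$. Its \emph{cells}
are the rectangles $[x,x']\times[y,y']$ between consecutive coordinates. On a
cell, put $\Box f=f(x',y')-f(x,y')-f(x',y)+f(x,y)$. The \emph{mixed variation}
of $f$ is the supremum over grids of $\sum_{\text{cells}}|\Box f|$.
\end{definition}

The letters $c$ and $C$ denote positive universal constants that may change
between occurrences. A tilde hides polylogarithmic factors.

\section{Technical Overview}

This section is informal. The complete proofs are in
Sections~\ref{sec:waves}--\ref{sec:ticks}.

\subsection{Separation between One and Two Prices}

\paragraph{A standing wave.}
Call $\{a:z(a)\in D\Z\}$ the \emph{tick lines}. If $\Phi$ is odd and
$D$-periodic, then $\Phi(x)+\Phi(y)$ vanishes whenever $x+y\in D\Z$. This is
d'Alembert's solution for a string with fixed ends. Its mixed derivative is
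zero, so adding it to a CDF does not change the density.

We take $\Phi$ to be a sawtooth with short, steep rises, and multiply the wave
by an envelope. The product still vanishes on the tick lines, but now it moves
mass. Where the envelope grows, mass flows into the steep parts of the teeth.
Where it decays, mass flows out of them. Nonnegativity of the density permits
fast growth, provided that the decay is slow. Fast growth gathers enough mass
for a very small bump, and the tick lines reveal only that bump.

\begin{mainresult}[Lipschitz utilities]
For some increasing Lipschitz utility of profit, the minimax regret in the
stochastic setting is $\widetilde\Omega(T^{13/19})$.
\end{mainresult}

\begin{proof}[Proof sketch]
Choose the utility so that playing at distance $d$ from the tick lines costs
about $d$. Take rises of width $D/n$, an envelope of side $nD$, and amplitude
$\eps\approx D^2$. The bump then has about $n/\eps$ possible locations. Finding
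it on the tick lines takes $T\approx n/\eps^3$ rounds and costs $n/\eps^2$. A
query at distance $d\ge D/n$ meets a rise of the wave with probability about
$n^2Dd$, so finding the wave costs $1/(n^2D\eps^2)$. The two costs agree at
$n=D^{-1/3}$. Then $T\approx D^{-19/3}$ and the regret is about $D^{-13/3}$.
\end{proof}

\subsection{Upper Bounds and Tick Constraints}

The localized sampling argument of~\cite{BDFL} needs two things: the actions
form a grid, and the mean reward has bounded mixed variation. The second
property holds whenever the payoff has it. The discretized tick lines do not
form a grid, but they split into one grid for each residue of $x$ modulo the
tick. We can pay once for each residue, or treat all actions as unrelated arms.
The standing wave shows that the better of these two choices is nearly optimal.

\begin{mainresult}[Threshold and ticks]
For $\beta\in[1,2]$, all $\beta$-smooth payoffs admit regret $\tO(T^{2/3})$ if
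and only if $\beta=2$. For profit with a tick of order $T^{-1/7}$ and i.i.d.\
valuations with marginal densities at most $5$, the minimax regret is
$\widetilde\Theta(T^{5/7})$.
\end{mainresult}

\section{A Family of Nearly Invisible Perturbations}
\label{sec:waves}

\subsection{The baseline distribution}

Let $\alpha(x)=\min\{10x,1\}$ and $\bar x=\min\{x,0.4\}$. Define
\[
 F_0(x,y)=\frac{\alpha(x)\alpha(y)}{5(1-\bar x-\bar y)},
 \qquad Q=[0.2,0.3]^2.
\]

\begin{claim}\label{cl:base}
The function $F_0$ is a CDF whose marginal densities are at most $5$, and
$zF_0\le1/5$ everywhere. On $[0.1,0.4]^2$ we have $zF_0=1/5$, and the density
is at least $3/4$.
\end{claim}

\begin{proof}
On $[0,0.4]^2$ write $F_0=\alpha(x)\alpha(y)G$ with $G=1/(5z)$. The functions
$\alpha,\alpha',G,G_x,G_y,G_{xy}$ are nonnegative, so $\partial_{xy}F_0\ge0$.
Also, $F_0$ vanishes on the axes and $F_0(0.4,0.4)=1$. It is therefore the CDF
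of a density supported on $[0,0.4]^2$. Each marginal CDF equals
$\alpha(x)/(5(0.6-x))$ on $[0,0.4]$, and its derivative is at most $5$. The
inequality $zF_0\le1/5$ follows from $z\le1-\bar x-\bar y$. On $[0.1,0.4]^2$ we
have $F_0=G$, and the density is $2/(5z^3)\ge2/(5\cdot0.8^3)>3/4$.
\end{proof}

\subsection{The wave and the bump}

Fix a closed interval of spreads $J\subseteq[0.49,0.51]$, of length $3\sigma$.
Positive parameters $r,D,\ell,L$ are \emph{admissible} if
\begin{equation}\label{eq:adm}
 4r\le D\le\ell\le L\le\sigma/4
 \qquad\text{and}\qquad rL\le D\ell.
\end{equation}
Set $\eps=rL/10$. We use three continuous, piecewise linear functions on
$\mathbb R$.
\begin{itemize}
\item The \emph{sawtooth} $\Phi$ is $D$-periodic. It equals $s/r$ for
$s\in[-r,r]$ and decreases linearly from $1$ to $-1$ on $[r,D-r]$. It is odd,
and $-4/D\le\Phi'\le1/r$.
\item The \emph{envelope} $\psi$ increases linearly from $0$ to $1$ on
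$[-\ell,\ell]$, decreases linearly to $0$ on $[\ell,\ell+L]$, and vanishes
elsewhere. Thus $-1/L\le\psi'\le1/(2\ell)$.
\item The \emph{tent} is $\tau(s)=\max\{1-|s|,0\}$.
\end{itemize}
Define the wave $W$, the bump $B$, and the perturbation $h$ by
\[
 W(x,y)=\psi(x)\psi(y)\bigl(\Phi(x)+\Phi(y)\bigr),\qquad
 B(x,y)=\tfrac18\,\tau(x/r)\,\tau(y/\ell),\qquad
 h=\eps(W+B).
\]

A random \emph{center} $\theta=(\theta_1,\theta_2)$ is drawn as follows. Let
$\theta_1$ be uniform on $[0.24,0.26]$. Independently, let $\zeta$ be uniform
among the multiples of $D$ in the closed middle third of $J$. Put
$\theta_2=1-\zeta-\theta_1$, so that $z(\theta)=\zeta$. Finally, let
\[
 h_\theta(a)=h(a-\theta),\qquad F_\theta=F_0+h_\theta.
\]

\begin{lemma}[Valid alternatives]\label{lem:valid}
For admissible parameters and every center $\theta$, the function $F_\theta$ is
a CDF. It has the same marginals as $F_0$ and the same density outside $Q$.
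Moreover, $h_\theta(\theta)=\eps/8$, and $h_\theta(a)=0$ unless $a\in Q$ and
$z(a)\in J$.
\end{lemma}

\begin{proof}
The function $h$ is supported in $[-2L,2L]^2$, and $\theta\in[0.23,0.27]^2$.
Since $4L\le\sigma\le1/150$, the claim about the support follows. The value at
the center follows from $W(0,0)=0$ and $B(0,0)=1/8$.

The function $h$ is a finite sum of products $f_1(x)f_2(y)$ of compactly
supported Lipschitz functions. Hence $h_\theta(x,y)$ is the integral of
$\partial_{xy}h_\theta$ over $[0,x]\times[0,y]$. It vanishes when $x=1$ or
$y=1$, so the marginals and the total mass are unchanged. It remains to check
that the new density is nonnegative.

Almost everywhere,
\begin{equation}\label{eq:mixed}
 \partial_{xy}W=\psi'(x)\psi'(y)\bigl(\Phi(x)+\Phi(y)\bigr)
 +\psi(x)\psi'(y)\Phi'(x)+\psi(y)\psi'(x)\Phi'(y).
\end{equation}
The first term is at least $-2/\ell^2\ge-2/(rL)$, by~\eqref{eq:adm}. A product
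$\psi'\Phi'$ is negative only when its factors have opposite signs. Each of the
other two terms is therefore at least
\[
 -\max\Bigl\{\frac1L\cdot\frac1r,\ \frac1{2\ell}\cdot\frac4D\Bigr\}
 \ge-\frac2{rL}.
\]
The bump is supported on $[-r,r]\times[-\ell,\ell]$, where
$|\partial_{xy}B|\le1/(8r\ell)$. On this rectangle we have $\psi(x)\ge3/8$,
$\psi'(y)=1/(2\ell)$ and $\Phi'(x)=1/r$. The second term of~\eqref{eq:mixed} is
thus at least $3/(16r\ell)$, and it absorbs $\partial_{xy}B$. Consequently
$\partial_{xy}h\ge-6\eps/(rL)=-3/5$ almost everywhere. The baseline density on
$Q$ is at least $3/4$, which completes the proof.
\end{proof}

\subsection{What a query reveals}

\begin{lemma}[Visibility]\label{lem:visible}
Let $a\in[0,1]^2$, and let $d$ be the distance from $z(a)$ to $D\Z$. For
admissible parameters and a random center,
\[
 \E_\theta\bigl[h_\theta(a)^2\bigr]\le
 \frac{C\eps^2}{\sigma}
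 \left(r\ell+\frac{L^2}{D}\,d\min\Bigl\{1,\frac dr\Bigr\}\right).
\]
\end{lemma}

\begin{proof}
Write $a=(x,y)$, $z=z(a)$ and $s=x-\theta_1$. The variable $s$ has density at
most $50$ and is independent of $\zeta$. There are at least $\sigma/(2D)$
possible values of $\zeta$. Hence, for every $\rho\ge D$,
\begin{equation}\label{eq:window}
 \Pr(|\zeta-z|\le\rho)\le\Bigl(\frac{2\rho}D+1\Bigr)\frac{2D}\sigma
 \le\frac{6\rho}\sigma.
\end{equation}
Note that $y-\theta_2=\zeta-z-s$. The bump $B(a-\theta)$ is nonzero only if
$|s|\le r$ and $|\zeta-z|\le2\ell$. Therefore
$\E_\theta[B(a-\theta)^2]\le Cr\ell/\sigma$.

Since $\Phi$ is odd and $D$-periodic, and $\zeta\in D\Z$, we have
$\Phi(y-\theta_2)=-\Phi(s+z)$. It follows that
\[
 |W(a-\theta)|\le|\Phi(s)-\Phi(s+z)|\cdot
 \ind{|s|\le2L}\cdot\ind{|\zeta-z|\le4L}.
\]
Modulo $D$, the shift $z$ equals $d$ or $-d$. The function $\Phi$ is
$(1/r)$-Lipschitz, is bounded by $1$, and has variation $4$ over a period. So
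$|\Phi(s)-\Phi(s+z)|$ is at most $\min\{2,d/r\}$, and its integral over a
period is at most $4d$. The integral of its square over a period is then at
most $8d\min\{1,d/r\}$. At most $5L/D$ periods cover $[-2L,2L]$. Together
with~\eqref{eq:window}, this gives
\[
 \E_\theta\bigl[W(a-\theta)^2\bigr]\le
 C\cdot\frac L\sigma\cdot\frac LD\cdot d\min\{1,d/r\}.
\]
The lemma follows from $h^2\le2\eps^2(W^2+B^2)$.
\end{proof}

The next step is a standard change of measure. We write $\E^0$ and $\E^\theta$
for expectations over a run of the learner under $F_0$ and $F_\theta$.

\begin{lemma}[Testing]\label{lem:test}
Fix admissible parameters with $T\eps^2\ge1$. Suppose that $\cA$ contains all
centers, that $g(\theta)=z(\theta)$ at every center, and that $gF_0\le1/5$ on
$\cA$. If a learner with two-bit feedback satisfies
\begin{equation}\label{eq:info}
 \E_\theta\,\E^0\Bigl[\sum_{t=1}^Th_\theta(a_t)^2\Bigr]\le\frac1{6400},
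\end{equation}
then its regret under some $F_\theta$ is at least $\eps T/80$.
\end{lemma}

\begin{proof}
Fix $\theta$ for which the inner expectation is at most $1/6400$. The marginals
of $F_0$ and $F_\theta$ agree. Thus, at an action $a$, the probability of each
of the four feedback outcomes changes by $\pm h_\theta(a)$. This change is zero
unless $a\in Q$.

If $a\in Q$, each outcome contains, up to a null set, one of the four corner
squares of side $0.1$ in $[0.1,0.4]^2$. Its probability is then at least
$1/200$ under both distributions. Bounding the Kullback--Leibler divergence by
the $\chi^2$ divergence, one round contributes at most $800h_\theta(a)^2$. By
the chain rule, the divergence of the transcript law under $F_0$ from that
under $F_\theta$ is at most $1/8$. By Pinsker's inequality, their total
variation distance is at most $1/4$.

Let $N$ count the rounds with $|h_\theta(a_t)|>\eps/40$. Then
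\[
 \E^0[N]\le\frac{1600}{\eps^2}\cdot\frac1{6400}\le\frac T4,
 \qquad\text{and hence}\qquad \E^\theta[N]\le\frac T2.
\]
Under $F_\theta$, the action $\theta$ has mean reward
$1/5+z(\theta)\eps/8\ge1/5+\eps/20$. An action played in a round not counted by
$N$ has mean reward at most $1/5+\eps/40$. Each such round contributes at least
$\eps/40$ to the regret, and no round contributes a negative amount.
\end{proof}

\section{Separation between One and Two Prices}
\label{sec:lower}

\begin{theorem}[Lower bound below the threshold]\label{thm:lower}
For every $\beta\in[1,2)$ there is a $\beta$-smooth function
$\omega:[-1,1]\to[0,1]$ with the following property. Let $\eta\in(0,1]$ and
consider the utility of profit $u(z)=z(1-\eta\,\omega(z))$. For every
sufficiently large $T$ and every learner with two-bit feedback, there is a
stochastic instance, with the same marginals as $F_0$, on which
\[
 R_T\ge\frac{c\,\eta}{\log T}\;T^{\frac{3\beta+10}{5\beta+14}}.
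\]
\end{theorem}

The utility does not depend on $T$. For small $\eta$ it is increasing, and it
tends to the identity in the $\beta$-smooth norm as $\eta\to0$. The exponent
equals $\frac23+\frac{2-\beta}{3(5\beta+14)}$.

\begin{proof}
\textbf{Step 1: The utility.}
We reserve a separate interval of spreads for each scale $D_k=2^{-k}$. For
every $k$ at least a large constant $k_0$, choose a closed interval
\[
 J_k\subseteq\Bigl(\frac12+\frac1{100(k+1)},\ \frac12+\frac1{100k}\Bigr)
\]
of length at least $c/k^2$, with both endpoints in $D_k\Z$. These intervals are
disjoint. Define
\[
 \omega(z)=\sum_{k\ge k_0}
 \bigl|D_k\sin(\pi z/D_k)\bigr|^\beta\,\ind{z\in J_k}.
\]
For $\beta=1$, this function is $\pi$-Lipschitz. For $\beta>1$, the derivative
of the $k$th term vanishes at the endpoints of $J_k$. By scaling, it is
$(\beta-1)$-H\"older with a constant independent of $k$, and it is bounded by
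$CD_k^{\beta-1}$. Since the supports are disjoint, $\omega$ is $\beta$-smooth.

Let $\Delta_0(a)=1/5-u(z(a))F_0(a)$. Claim~\ref{cl:base} gives
\begin{equation}\label{eq:gap}
 \Delta_0(a)\ge\eta\,\omega(z(a))/5\ge0.
\end{equation}
Also, $\Delta_0$ vanishes at the points of $Q$ where $\omega(z(a))=0$. The
regret under $F_0$ is therefore $R^0=\E^0[\sum_t\Delta_0(a_t)]$.

\medskip\noindent\textbf{Step 2: The parameters.}
Let $\kappa=(2-\beta)/(2+\beta)\in(0,1/3]$. For an index $k$ chosen below, set
\[
 J=J_k,\qquad D=\ell=D_k,\qquad r=D^{1+\kappa},\qquad L=D^{1-\kappa}.
\]
Then $\sigma\ge c/k^2$ and $\eps=D^2/10$. These parameters are admissible for
all large $k$. Every center has spread in $J_k\cap D\Z$, where $\omega=0$. The
payoff therefore satisfies the hypotheses of Lemma~\ref{lem:test}.

\medskip\noindent\textbf{Step 3: Information costs regret.}
If $z(a)\notin J$, then $h_\theta(a)=0$ for all centers. Otherwise, let $d$ be
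the distance from $z(a)$ to $D\Z$. Since $D|\sin(\pi z(a)/D)|\ge2d$, we have
$d^\beta\le\omega(z(a))$. Using $1\le\beta\le2$ and~\eqref{eq:gap},
\[
 d\min\{1,d/r\}\le r^{1-\beta}d^\beta\le5r^{1-\beta}\Delta_0(a)/\eta.
\]
Suppose that $R^0\le\eta TD^2$. By Lemma~\ref{lem:visible}, the left side
of~\eqref{eq:info} is at most
\[
 Ck^2D^4\Bigl(TrD+\frac{L^2r^{1-\beta}}D\cdot TD^2\Bigr)
 =Ck^2TD^4\bigl(D^{2+\kappa}+D^{4-\beta-\kappa(1+\beta)}\bigr).
\]
The two exponents agree because $2-\beta=\kappa(2+\beta)$. Thus the left side
of~\eqref{eq:info} is at most $C_1k^2TD_k^{6+\kappa}$, for a universal constant
$C_1$.

\medskip\noindent\textbf{Step 4: The scale.}
Choose the smallest $k\ge k_0$ with $C_1k^2TD_k^{6+\kappa}\le1/6400$. For large
$T$ we have $k=\Theta(\log T)$, and minimality gives
$D^{6+\kappa}\ge c/(Tk^2)$. Consequently,
\[
 D^2\ge cT^{-2/(6+\kappa)}/\log T.
\]
In particular, $T\eps^2\ge1$ for large $T$. Either $R^0>\eta TD^2$, or
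Lemma~\ref{lem:test} gives an instance with regret at least $TD^2/800$. The
theorem follows because $1-2/(6+\kappa)=(3\beta+10)/(5\beta+14)$.
\end{proof}

\begin{remark}
CDF objectives are often normalized to have payoffs in $[0,1]$. The Lipschitz
case of the theorem holds for $g=\max\{u\circ z,0\}$ with the same proof,
because~\eqref{eq:gap} and the values at the centers are unaffected.
\end{remark}

\section{\texorpdfstring{$\tO(T^{2/3})$}{Two-Thirds} Regret for Payoffs of
Finite Mixed Variation}
\label{sec:upper}

\begin{theorem}[Upper bounds]\label{thm:upper}
Consider the adversarial setting with one-bit feedback.
\begin{enumerate}
\item[(i)] Every payoff of finite mixed variation admits regret $\tO(T^{2/3})$.
\item[(ii)] For $\beta\in[1,2]$, every $\beta$-smooth payoff admits regret
$\tO(T^{(\beta+2)/(2\beta+2)})$.
\end{enumerate}
The hidden constants depend on the payoff.
\end{theorem}

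The case $\beta=2$ and Theorem~\ref{thm:lower} establish the threshold in both
the adversarial and the stochastic setting. Part~(i) applies to every convex or
concave Lipschitz utility $u$ of profit. Indeed, the mixed differences of
$u\circ z$ then have one sign, so its mixed variation is $|u(1)-2u(0)+u(-1)|$.

We deduce the theorem from a statement about unions of grids, which is used
again in Section~\ref{sec:ticks}.

\begin{proposition}\label{prop:grids}
Let $\cA$ be a union of $M$ grids, each of size at most $n\times n$. Suppose
that $V\ge1$ bounds both the mixed variation of $g:[0,1]^2\to[-1,1]$ and its
Lipschitz constant in each coordinate. Then some learner on $\cA$ with one-bit
feedback has adversarial regret
\[
 \tO\bigl(\sqrt{MnT}+(MV)^{1/3}T^{2/3}\bigr),
\]
where the hidden factor is polylogarithmic in $MnT$.
\end{proposition}

Throughout its proof, $P_0$ is an arbitrary reference CDF, $\mu_0=gP_0$, and
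$H=\lceil\log_2n\rceil+1$.

\subsection{Localized test points}

The following lemma is a non-adaptive form of the Localized Sampling Lemma
of~\cite{BDFL}, extended to general payoffs.

\begin{lemma}\label{lem:local}
Let $X\times Y$ be a grid with $|X|\le n$, let $A\subseteq X\times Y$ be
nonempty, and let $\eps>0$. There is a set $S\subseteq X\times Y$ with
$|S|\le C(n+VH^2/\eps)$ and $\min_S\mu_0\ge\min_A\mu_0-\eps$ such that every
CDF $P$ satisfies
\[
 \max_A|P-P_0|\le\eps+2H\max_S|P-P_0|.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Weights on cells.}
Give each cell the weight $|\Box\mu_0|+\Box P_0$. On the cell
$[x,x']\times[y,y']$, direct expansion gives
\begin{align*}
 \Box(gP_0)={}&g(x',y')\,\Box P_0+P_0(x,y)\,\Box g\\
 &+\bigl(g(x',y')-g(x,y')\bigr)\bigl(P_0(x,y')-P_0(x,y)\bigr)\\
 &+\bigl(g(x',y')-g(x',y)\bigr)\bigl(P_0(x',y)-P_0(x,y)\bigr).
\end{align*}
Summed over all cells, the absolute values of the four terms are at most $1$,
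$V$, $V$ and $V$. The total weight is therefore at most $5V$.

\medskip\noindent\textbf{Step 2: Blocks and representatives.}
Put $\delta=\eps/H$. Arrange $X$ in a balanced binary tree of intervals, with at
most $H$ levels and singletons as leaves. For a node $I$ and $y\le y'$ in $Y$,
let $\nu_I(y,y')$ be the weight of the cells inside
$[\min I,\max I]\times[y,y']$. If $I$ is the root, also add
$P_0(1,y')-P_0(1,y)$.

For each node, split $Y$ greedily into maximal consecutive \emph{blocks} whose
endpoints satisfy $\nu_I(y,y')\le\delta$. Each block except the last, extended
to the next point of $Y$, has weight above $\delta$. Nodes on one level use
disjoint sets of cells. The total number of blocks is thus at most
$2n+6VH/\delta$.

On a block with first point $y_0$, let $\xi_I(y)$ be a fixed maximizer of
$\mu_0(\cdot,y_0)$ over $I$. The mixed differences of $\mu_0$ on this block have
absolute sum at most $\delta$. Hence
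\begin{equation}\label{eq:rep}
 \mu_0(\xi_I(y),y)\ge\mu_0(x,y)-\delta
 \qquad\text{for all }x\in I,\ y\in Y.
\end{equation}

\medskip\noindent\textbf{Step 3: Telescoping.}
Let $I^+$ be the parent of $I$. For a CDF $P$, define
\[
 P^I(y)=P(\xi_I(y),y)-P(\xi_{I^+}(y),y),
\]
omitting the second term at the root. Then $P(x,y)=\sum_{I\ni x}P^I(y)$.

A \emph{piece} of $I$ is a nonempty intersection of a block of $I$ with a block
of $I^+$. The pieces of the root are its blocks. Each node has at most two
children, so there are at most three times as many pieces as blocks. Both
representatives are constant on a piece. Therefore, on each piece, $P^I$ is
monotone for every CDF $P$, and $P_0^I$ varies by at most $\delta$.

\medskip\noindent\textbf{Step 4: The test points.}
In each piece of each node $I$, consider those $y$ for which $A$ meets
$I\times\{y\}$. If there are any, let $y^-$ and $y^+$ be the smallest and
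largest. Put in $S$ the at most four points that define $P^I(y^-)$ and
$P^I(y^+)$. The bound on $|S|$ follows from the number of pieces. The bound on
$\min_S\mu_0$ follows from~\eqref{eq:rep}, applied to $I$ and to $I^+$.

Let $(x,y)\in A$ and $I\ni x$, and take $y^\pm$ from the piece containing $y$.
By monotonicity, $P^I(y)$ lies between $P^I(y^-)$ and $P^I(y^+)$. It follows
that $|P^I(y)-P_0^I(y)|\le\delta+2\max_S|P-P_0|$. Summing over the at most $H$
nodes that contain $x$ completes the proof.
\end{proof}

\subsection{A tradeoff between reward and information}

\begin{lemma}\label{lem:tradeoff}
Let $\eps\in(0,1]$ and
$\gamma=CMH^2\bigl(n\log(4/\eps)/\eps+VH^2/\eps^2\bigr)$, with $C$ large
enough. For every reference CDF $P_0$ there is a distribution $\lambda$ on
$\cA$ such that, for every CDF $P$ and every $a'\in\cA$,
\[
 g(a')P(a')-\E_{a\sim\lambda}[\mu_0(a)]
 \le2\eps+\gamma\,\E_{a\sim\lambda}\bigl[(P(a)-P_0(a))^2\bigr].
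\]
\end{lemma}

\begin{proof}
Let $\mu^\star=\max_\cA\mu_0$ and $\Delta=\mu^\star-\mu_0\in[0,2]$. Put
$\eps_j=2^j\eps$ for $0\le j\le\lceil\log_2(2/\eps)\rceil$. In each grid, apply
Lemma~\ref{lem:local} with precision $\eps_j/4$ to the actions with
$\Delta\le\eps_j$, if there are any. Let $S_j$ be the union of the resulting
sets. Then $\Delta\le2\eps_j$ on $S_j$, and $|S_j|\le CM(n+VH^2/\eps_j)$.
Define
\[
 N(a)=\sum_j\frac{4H^2}{\eps_j}\,\ind{a\in S_j}.
\]
The choice of $\gamma$ ensures that $8H^2\sum_j|S_j|\le\gamma\eps$. Hence
$\sum_aN(a)\le\gamma$ and $\sum_aN(a)\Delta(a)\le\gamma\eps$. Let $\lambda$ put
mass $N(a)/\gamma$ on each $a$, and the remaining mass on a maximizer of
$\mu_0$. Then $\E_\lambda[\Delta]\le\eps$.

Given $a'$, take the least $j$ with $\Delta(a')\le\eps_j$, and write
$e_j=\max_{S_j}|P-P_0|$. By Lemma~\ref{lem:local} and the AM--GM inequality,
\[
 g(a')P(a')-\mu^\star\le\frac{\eps_j}4+2He_j-\Delta(a')
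 \le\frac{\eps_j}2-\Delta(a')+\frac{4H^2}{\eps_j}e_j^2.
\]
Minimality of $j$ gives $\eps_j/2-\Delta(a')\le\eps$. The last term is at most
$\gamma\,\E_\lambda[(P-P_0)^2]$. Adding $\E_\lambda[\Delta]\le\eps$ proves the
lemma.
\end{proof}

\subsection{Proving the regret bounds}

\begin{proof}[Proof of Proposition~\ref{prop:grids}]
We use the one-round game of~\cite{BDFL,XZ23}. Fix $\eps$ and $\gamma$ as in
Lemma~\ref{lem:tradeoff}. Valuations induce finitely many patterns of trade bits
on $\cA$. Let $\cV$ contain one valuation for each pattern.

Let $\pi$ be a positive probability vector on $\cA$. A \emph{proposal} consists
of an action $a$ and two positive probability vectors $\pi_0,\pi_1$ on $\cA$.
Its score against $(v,a')\in\cV\times\cA$ is
\[
 g(a')\ind{v\le a'}-g(a)\ind{v\le a}
 -\gamma\log\frac{\pi_{\ind{v\le a}}(a')}{\pi(a')}.
\]
We claim that some finitely supported random proposal has expected score below
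$3\eps$ against every pair $(v,a')$.

First let $(v,a')$ be drawn from a distribution $\rho$. Let $P_0$ be the CDF of
$v$, and let $P_{a'}$ be its conditional CDF given $a'$. Independently, draw $a$
from the distribution $\lambda$ of Lemma~\ref{lem:tradeoff}. For $i\in\{0,1\}$,
let $\pi_i$ be the law of $a'$ given $\ind{v\le a}=i$, mixed with weight
$\delta>0$ with the uniform law. If the conditioning event is null, use the
uniform law. For fixed $a$, the expected logarithm in the score is at least
\[
 I\bigl(a';\ind{v\le a}\bigr)
 +D_{\mathrm{KL}}\bigl(\mathrm{Law}(a')\,\|\,\pi\bigr)+\log(1-\delta),
\]
where $I$ is mutual information. By Pinsker's inequality, the first term is at
least $2\E_{a'}[(P_{a'}(a)-P_0(a))^2]$. The second term is nonnegative. Apply
Lemma~\ref{lem:tradeoff} with $P=P_{a'}$ and average over $a'$. The expected
score is at most $2\eps-\gamma\log(1-\delta)$, which is below $3\eps$ for small
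$\delta$.

Suppose that the claim fails. Then the convex hull of the score vectors in
$\mathbb R^{\cV\times\cA}$ misses the open convex set of vectors whose
coordinates are all below $3\eps$. A separating hyperplane has a nonnegative
normal. After normalization, this normal is a distribution $\rho$ under which
every proposal has expected score at least $3\eps$. This contradicts the
previous paragraph.

The learner starts with $\pi$ uniform. In each round it draws a proposal as in
the claim, posts $a$, and replaces $\pi$ by the vector indexed by the trade bit.
For a fixed comparator $a'$, the logarithms telescope to at most $\log|\cA|$.
Hence
\[
 R_T\le3\eps T+\gamma\log|\cA|.
\]
Take $\eps=\sqrt{Mn/T}+(MV/T)^{1/3}$. If this exceeds $1$, the proposition is
trivial because $R_T\le2T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $g$ be $\Lambda$-Lipschitz in each coordinate, and let
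$K=\lceil T^{1/3}\rceil$. Restricting the comparator to
$\{0,1/K,\dots,1\}^2$ loses at most $2\Lambda T/K$. To see this, suppose first
that $g(a)\ge2\Lambda/K$, and round both coordinates of $a$ up. This preserves
every trade, lowers the payoff by at most $2\Lambda/K$, and keeps it
nonnegative. If $g(a)<2\Lambda/K$, use the action $(0,0)$ instead. Part~(i) now
follows from Proposition~\ref{prop:grids} with $M=1$ and $n=K+1$.

For part~(ii), let $\tilde g$ be the piecewise bilinear interpolant of $g$ on a
uniform grid of mesh $\delta$. On each cell, $g$ is within $O(\delta^\beta)$ of
an affine function. Thus $\|g-\tilde g\|_\infty=O(\delta^\beta)$, and
$|\Box g|=O(\delta^\beta)$ on each of the $\delta^{-2}$ cells. The mixed
derivative of $\tilde g$ is constant on each cell, so $\tilde g$ has mixed
variation $O(\delta^{\beta-2})$. It is also $\Lambda$-Lipschitz in each
coordinate and takes values in $[-1,1]$.

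Run the learner of Proposition~\ref{prop:grids} for $\tilde g$ on
$\{0,1/K,\dots,1\}^2$. Its regret for $g$ is
$\tO(\delta^{(\beta-2)/3}T^{2/3}+\delta^\beta T)$. Choosing
$1/\delta=\lceil T^{1/(2\beta+2)}\rceil$ gives the stated bound.
\end{proof}

\section{Tight Regret for Profit under a Tick Constraint}
\label{sec:ticks}

We return to the payoff $g=z$. Both the learner and the comparator are
restricted to
\[
 \cT_m=\{a\in[0,1]^2:z(a)\in\tfrac1m\Z\}.
\]

\begin{theorem}[Minimax regret with ticks]\label{thm:ticks}
Let $T$ be sufficiently large, and let $m$ be an integer with
$600\le m\le T^{1/3}$. Over stochastic instances whose marginal densities are
at most $5$, the minimax regret for profit on $\cT_m$ is
\[
 \widetilde\Theta\Bigl(\min\bigl\{m^{1/3}T^{2/3},\ m^{-1/4}T^{3/4}\bigr\}\Bigr).
\]
The upper bound uses one-bit feedback. The lower bound has no logarithmic loss,
and holds with two-bit feedback and known marginals.
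\end{theorem}

\begin{proof}
\textbf{Lower bound.}
Take $J=[0.49,0.51]$, so that $\sigma=1/150$. For a small constant
$c_1\le1/4$, set
\[
 D=\frac1m,\qquad L=\frac1{600},\qquad
 r=c_1\min\bigl\{(m/T)^{1/3},(mT)^{-1/4}\bigr\},\qquad
 \ell=\max\{D,\,rL/D\}.
\]
Since $T\ge m^3$, we have $r\le D/4$. Together with $m\ge600$, this gives
$D\le\ell\le L$. Also $rL\le D\ell$, so the parameters are admissible. Moreover
$r\ge c_1T^{-1/3}$, so $T\eps^2\ge1$ for large $T$.

Every center belongs to $\cT_m$, and every action in $\cT_m$ has $d=0$ in
Lemma~\ref{lem:visible}. For any learner, the left side of~\eqref{eq:info} is
therefore at most
\[
 CTr^3\ell\le CT\bigl(r^3/m+r^4m\bigr)\le2Cc_1^3.
\]
This is at most $1/6400$ if $c_1$ is small enough. Lemma~\ref{lem:test} gives
regret at least $\eps T/80=\Omega(rT)$, which is the claimed rate. By
Claim~\ref{cl:base} and Lemma~\ref{lem:valid}, all these instances have the same
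marginals, with densities at most $5$.

\medskip\noindent\textbf{Upper bound.}
Let $K$ be a multiple of $m$, and let $\cA=\cT_m\cap\{0,1/K,\dots,1\}^2$. Given
$(x,y)\in\cT_m$, round $x$ down and $y$ up to multiples of $1/K$. This preserves
$x+y$, and it changes the trade probability by at most $10/K$. Restricting the
comparator to $\cA$ thus loses at most $10T/K$.

For each residue $i$ modulo $K/m$, the points of $\cA$ with $Kx\equiv i$ and
$Ky\equiv-i$ form a grid of size at most $(m+1)\times(m+1)$. These $K/m$ grids
partition $\cA$. In particular, $|\cA|=O(mK)$.

Suppose that $m\le T^{1/7}$. The Exp3 algorithm has expected regret
$O(\sqrt{NT\log N})$ on $N$ arms with bounded rewards~\cite{ACFS02}. Running it
on $\cA$ gives total regret $\tO(\sqrt{mKT}+T/K)$. Since $(T/m)^{1/3}\ge m$, we
may take $K=\Theta((T/m)^{1/3})$. This gives $\tO(m^{1/3}T^{2/3})$.

Suppose instead that $m>T^{1/7}$. Profit has zero mixed variation and is
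$1$-Lipschitz in each coordinate. Proposition~\ref{prop:grids}, with $M=K/m$,
$n=m+1$ and $V=1$, gives total regret
\[
 \tO\bigl(\sqrt{KT}+(K/m)^{1/3}T^{2/3}+T/K\bigr).
\]
Since $(mT)^{1/4}\ge m$, we may take $K=\Theta((mT)^{1/4})$. The last two terms
are then of order $m^{-1/4}T^{3/4}$. The first is of no larger order, because
$m^3\le T$. In each case, the bound obtained is the smaller of the two
expressions in the theorem.
\end{proof}

\end{document}
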